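# The Price of a Transposition: Sharp Bounds on Graph versus Tree Search for Power-UCT

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-Based Stochastic Power-UCT (GS-Power-UCT) merges equal states at equal depths. Tran, Mai, Ta and Dam showed that it keeps the $O(n^{-1/2})$ rate of tree search and pools more samples per node. We show that these guarantees cannot be strengthened to dominance over tree search, even up to a polynomial. We construct deterministic MDPs of horizon $H$ that are trees except for **one state with two parents**. Tree search recommends the optimal action at every budget beyond a polynomial in $H$. Graph search still recommends an action of regret at least $0.9$ after $\exp(2^{H-o(H)})$ simulations. A second family, also with one transposition, exchanges the two planners. We then determine the worst-case cost of merging for value estimation in deterministic MDPs with the zero evaluator. If tree search needs $N$ simulations for a fixed accuracy, graph search comes within any fixed tolerance of that accuracy after $\exp(N^{\ln 2+o(1)})$ simulations. The exponent $\ln 2$ is optimal. All results hold for every power mean and for the max backup.

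## 1 Introduction

Monte-Carlo Tree Search (MCTS) keeps a separate node for each history, so it may solve the same subproblem many times. Graph search avoids this repetition by letting histories that reach the same state share a node [1, 2, 3]. For optimistic planning in deterministic MDPs, Leurent and Maillard [4] showed that merging improves the regret bound.

Tran et al. [5] bring merging to Stochastic-Power-UCT [6]. Their algorithm, GS-Power-UCT, merges only states at the same depth, so every node keeps its correct target. They prove that the root error is $O(n^{-1/2})$, as it is for the tree. They also prove that, on the same recorded trajectories, a graph node has at least as many samples as any of its tree copies. They point out that this identity does not compare two planners that are run independently.

We carry out that comparison. Chain examples already show that polynomial bonuses can require a doubly exponential budget [7, 8]. Those examples are trees, however, and the two planners coincide on them. The question here is whether merging can itself turn an easy problem into one of the hardest.

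It can. A shared node may reveal the true value of a suboptimal branch early. That branch then takes visits from an optimal branch whose reward has not yet been backed up. We show how each level above the shared node can square the resulting delay.

**Contributions.**

1. We prove that **one transposition** can raise the budget needed to settle on the optimal action from polynomial to doubly exponential in the horizon. On the same instance, the best constant in the $O(n^{-1/2})$ bound is at most $2^{H+o(H)}$ for the tree and at least $\exp(2^{H-o(H)})$ for the graph (Theorem 1).

2. We prove the same separation in the opposite direction (Theorem 1). At a fixed discount close to one, either planner can need exponentially many simulations in a power of $1/\varepsilon$ while the other needs polynomially many (Corollary 1).

3. We bound the cost of merging for value estimation, independently of the horizon, the discount and the number of transpositions (Theorem 2). Together with our example, this identifies the worst-case budget as $\exp(N^{\ln2+o(1)})$ (Corollary 2).

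## 2 Preliminaries

### 2.1 Markov Decision Process

An *instance* is a deterministic MDP with a nonterminal root $s_0$, a horizon $H$, a discount $\gamma\in(0,1)$ and at most $K$ actions per state. Rewards are nonnegative, and every path from every state has discounted return at most $1$. The evaluator is $V_0\equiv0$. These instances satisfy the standing assumptions of [5].

A search node is a *leaf* if it is terminal or has depth $H$. Suppose action $a$ at node $x$ has reward $r_a$ and child $y_a$. The $d$-step lookahead value is zero at leaves, and elsewhere is given by

$$
W_0(x)=0,\qquad W_{d+1}(x)=\max_a\{r_a+\gamma W_d(y_a)\}.
$$

The truncated targets are $\widetilde V(x)=W_H(x)$ and $\widetilde Q_a=r_a+\gamma\widetilde V(y_a)$.

### 2.2 Tree and Graph Planners

The *graph planner* is Algorithm 1 of [5], with the tuning in their Table 1. Its nodes are state–depth pairs. The *tree planner* is the same algorithm with nodes keyed by action sequences. It is Stochastic-Power-UCT with incremental expansion.

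Each simulation starts with a visit to the root. A visit to a leaf returns $0$, as does the first visit to any nonroot node. Every other visit is a *decision*. The node selects an action $a$, visits $y_a$, and records a *sample* equal to $r_a$ plus $\gamma$ times the returned value.

At a fixed node, let $T_a(t)$ count the selections of $a$ in the first $t$ decisions. Let $Q_a(m)$ be the mean of the first $m$ samples of $a$. Decision $t+1$ selects an untried action if there is one, and otherwise maximizes

$$
Q_a(T_a(t))+C\,\frac{(t+\sigma)^{1/4}}{T_a(t)^{1/2}}. \tag{1}
$$

After its $t$-th decision, node $x$ returns

$$
U_x(t)=\Big(\sum_a\frac{T_a(t)}{t+\sigma}\,Q_a(T_a(t))^p\Big)^{1/p}.
$$

Sums and maxima of estimates range over tried actions, and $p=\infty$ means the maximum. We put $U_x(0)=0$, and $U_x\equiv0$ at leaves.

The offset $\sigma\in\{0,1\}$ records whether the first visit is counted. In Algorithm 1 of [5] it is $0$ at the root and $1$ elsewhere. Our results hold for every $p\in[1,\infty]$, either offset at each node, and arbitrary tie-breaking. The only property of the backup that we need, besides homogeneity, is

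$$
\frac1{t+1}\sum_aT_a(t)\,Q_a(T_a(t))\ \le\ U_x(t)\ \le\ \max_aQ_a(T_a(t)). \tag{2}
$$

Call an edge *private* if it is the only edge into its child. The $i$-th sample of $a$ is $r_a+\gamma U_{y_a}(t)$ for some $t\ge i-1$. For a private edge, $t=i-1$, so

$$
Q_a(m)=r_a+\frac\gamma m\sum_{t=0}^{m-1}U_{y_a}(t). \tag{3}
$$

Every edge of the tree planner is private.

### 2.3 Error and Settling Budget

Induction from the leaves gives $0\le U_x\le\widetilde V(x)$ and $0\le Q_a\le\widetilde Q_a\le1$. The error after $n$ simulations is therefore

$$
\operatorname{err}(n)=\widetilde V(s_0)-U_{s_0}(n)\ge0 .
$$

The recommended action $\hat a_n$ maximizes the root action estimate. Its *regret* is $\widetilde V(s_0)-\widetilde Q_{\hat a_n}$, which by (2) is at most $\operatorname{err}(n)$.

**Definition 1 (Settling budget).** For each planner, $n_{\rm tree}(\varepsilon)$ or $n_{\rm graph}(\varepsilon)$ is the least $N\ge1$ such that $\operatorname{err}(n)\le\varepsilon$ for all $n\ge N$.

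## 3 Instances with One Transposition

### 3.1 Parameters and Weights

The construction takes positive integers $D,\ell$ and a discount $\gamma$ satisfying

$$
\sqrt D\,\ln^2D\le\ell\le D/200,\qquad H=D+200\ell,\qquad \gamma^{-H}\le e^{\ell/10}. \tag{4}
$$

Put $\mu=1/100$. Every state will have a unique depth. We specify a *weight* for each edge, and an edge of weight $w$ leaving depth $h$ has reward $\gamma^{H-h}w$. A path from the root thus has return $\gamma^H$ times its total weight.

### 3.2 The Four Components

**Timer.** $\operatorname{Timer}(L,q)$ begins with a path of $L$ edges of weight zero, each the only action of its state. The path ends at a state with two actions, of weights $q$ and $0$, which lead to distinct terminal states. We call $q$ the *prize*.

**Switch.** For $v\in\{7\mu,1\}$, the switch of value $v$ has entrance $u$ and the following edges. The state $z$ is the entrance of a $\operatorname{Timer}(20\ell,2\mu)$.

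| From | To | Weight |
|---|---|---|
| $u$ | $y'$ | $3\mu$ |
| $u$ | $y$ | $0$ |
| $y'$ | $z$ | $0$ |
| $y$ | $z$ | $0$ |
| $y$ | $\operatorname{Timer}(30\ell,\,v-\mu)$ | $\mu$ |

The state $z$ will be the only state with two parents. It does not lie on the optimal path.

**Inverter.** The entrance $u'$ has two actions. One has weight $0$ and enters a switch of value $7\mu$. The other has weight $6\mu$ and enters a $\operatorname{Timer}(150\ell,1-6\mu)$.

**Chain.** Given a bottom state $x_0$ and an integer $k$, put

$$
w_j=(3-j/D)\mu,\qquad v_j=(7+j/D)\mu,\qquad 0\le j\le D.
$$

For $1\le j\le D$, the state $x_j$ has two actions. The *forward* action has weight $0$ and leads to $x_{j-1}$. The *exit* has weight $w_j$ and enters its own $\operatorname{Timer}(k\ell+j,\,v_j-w_j)$. The root is $x_D$.

We use two instances.

- In $\mathcal M^-$, $k=40$ and $x_0$ is the entrance of a switch of value $1$.
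- In $\mathcal M^+$, $k=80$ and $x_0$ is the entrance of an inverter.

Each has $O(D^2)$ states, at most two actions per state, and a unique optimal path, of weight $1$. Every path terminates before depth $H$, so $\widetilde V(s_0)=V^\star(s_0)=\gamma^H$.

**Remark 1 (Evaluator and full merging).** Every nonterminal state has an action of weight zero. Hence $V_0\equiv0$ is the exact value of a deterministic playout policy. Since depths are unique, the full-merge algorithm GS-Power-UCT-F of [5], with the same bonus, is the graph planner with $\sigma=0$. Our separations cover it as well.

**Remark 2 (Informal mechanism).** A timer of length $L$ reveals its prize after about $e^L$ visits. An action that looks inferior receives about the square root of its node's visits.

In the tree, $y$ prefers the long timer, whose incoming edge pays immediately. That timer opens after about $e^{30\ell}$ visits to $y$, while the short one would need about $e^{40\ell}$. In the graph, visits through $y'$ open the short timer early. Then $y$ prefers $z$, and the long timer needs about $e^{60\ell}$ visits to $y$.

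The chain amplifies this delay. While its timers are closed, the weights $w_j$ draw the search towards $x_0$. Once they open, the values $v_j$ favor leaving the chain early. Each timer is set to open after the faster planner has backed up the optimal value past it. For the slower planner every timer opens too soon.

## 4 Theoretical Analysis

We first compare the depth from which each planner can back up a reward. We then state the separation and the matching upper bound. All proofs are in the appendix.

### 4.1 Effective Depth Lemmas

**Lemma 1 (Depth reached by either planner).** There is a constant $B=B(C,K)$ such that, for either planner, every node $x$, every integer $d\ge1$ and every $\varepsilon\in(0,1)$,

$$
U_x(t)\ge W_d(x)-\varepsilon/2\qquad\text{for all }t\ge(Bd/\varepsilon)^{7\cdot2^d}.
$$

**Lemma 2 (Depth limit in a tree).** Suppose every edge below $x$ is private. For every real $N\ge1$ and every integer $d>\ln N$,

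$$
U_x(t)\le W_d(x)+\exp\Big(-\frac{(d-\ln N)^2}{2d}\Big)\qquad\text{for all }t\le N .
$$

A tree may expand nodes much deeper than $\ln N$. Lemma 2 says that the running averages transmit almost none of the reward found there.

### 4.2 Main Result: Separation by One Transposition

Call the tree planner *fast* on $\mathcal M^-$ and the graph planner *fast* on $\mathcal M^+$. On each instance, call the other planner *slow*.

**Theorem 1 (Separation).** Fix $C>0$. Take $\ell=\lceil\sqrt D\ln^2D\rceil$ and $\gamma=1-1/(100H)$, so that $H=D+o(D)$. For all sufficiently large $D$, the following hold on both $\mathcal M^-$ and $\mathcal M^+$.

(i) The fast planner recommends the optimal action for every $n\ge B'H^{16}$, where $B'$ depends only on $C$. Its error satisfies

$$
\operatorname{err}(n)\le 1/D\quad(n\ge e^H),\qquad \operatorname{err}(n)\le2^{H+o(H)}\,n^{-1/2}\quad(n\ge1).
$$

(ii) The slow planner has $\operatorname{err}(n)\ge0.9$ for every $n\le\exp(2^D)$. Its recommendation has regret at least $0.9$ whenever $e^{2H}\le n\le\exp(2^D)$.

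Consequently, on $\mathcal M^-$ the constant in the $O(n^{-1/2})$ bound of [5, Theorem 1] is at least $\exp(2^{H-o(H)})$, although the tree admits the constant $2^{H+o(H)}$. The instances do not depend on $C$ or $p$, and the two planners may use different fixed values of these parameters.

**Remark 3 (The sample-sharing factor).** The factor $1/\tau_h$ of [5, Theorem 2] is the number of depth-$h$ nodes in the unrolled tree divided by the number in the graph. Unrolling either fully expanded instance adds at most two nodes per depth. At each affected depth, the exit timers already supply $D$ nodes. Thus $1\le1/\tau_h\le1+2/D$ on both instances. This factor controls neither the direction nor the size of the effect of merging.

**Corollary 1 (Fixed discount).** Fix $C>0$ and $\gamma\in[0.9999,1)$, and put $\kappa=1/\ln(1/\gamma)$. For a sequence $\varepsilon\to0$, there are instances with one transposition for which

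$$
n_{\rm tree}(\varepsilon)\le(2\varepsilon)^{-\kappa},\qquad n_{\rm graph}(\varepsilon)\ge\exp\big((2\varepsilon)^{-\kappa/3}\big).
$$

The same statement holds with the planners exchanged.

### 4.3 Quantifying the Price of Merging

**Theorem 2 (Graph search catches up).** Fix any instance, an integer $N\ge1$ and $\varepsilon\in(0,1)$. Put

$$
\lambda=\ln(2/\varepsilon),\qquad d=\big\lceil\ln N+\sqrt{2\lambda\ln N}+2\lambda\big\rceil .
$$

With $B$ as in Lemma 1,

$$
\operatorname{err}_{\rm graph}(n)\le\operatorname{err}_{\rm tree}(N)+\varepsilon\qquad\text{for all }n\ge(Bd/\varepsilon)^{7\cdot2^d}.
$$

Moreover, both planners have error and regret at most $\varepsilon$ for all $n\ge(BH/\varepsilon)^{7\cdot2^H}$.

By the last statement, no instance of horizon $H$ requires more than $\exp(2^{H+o(H)})$ simulations at fixed accuracy. The slow planner in Theorem 1 attains this worst case, up to the $o(H)$ term.

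To express the cost in terms of the tree's own budget, define

$$
\Phi_\varepsilon(N)=\sup\{n_{\rm graph}(2\varepsilon):\ n_{\rm tree}(\varepsilon)\le N\}.
$$

The supremum is over all instances with at most $K$ actions per state, with any horizon and discount.

**Corollary 2 (Exact exponent).** Fix $C>0$, $K\ge2$ and $\varepsilon\in(0,0.45)$. As $N\to\infty$,

$$
\ln\ln\Phi_\varepsilon(N)=\ln2\cdot\ln N+O\big(\sqrt{\ln N}\,(\ln\ln N)^2\big).
$$

In particular, $\Phi_\varepsilon(N)=\exp(N^{\ln2+o(1)})$. The same holds if the supremum is restricted to instances with one transposition.

The exponent combines the two depth lemmas. A tree with budget $N$ uses rewards down to depth about $\ln N$, and each level can square the graph's budget. There are thus about $\ln N$ squarings, and $2^{\ln N}=N^{\ln2}$.

## 5 Limitations

- **Scope of the upper bound.** Theorem 2 assumes deterministic dynamics and the zero evaluator. The lower bounds apply to the full stochastic class of [5], which contains our instances, but we do not prove a matching upper bound for that class.
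- **Size of the instances.** The constants are not optimized, and (4) forces $D>10^{10}$. The results are asymptotic and do not conflict with the empirical gains in [5].
- **Dependence on the algorithm.** The timers use incremental expansion and running averages of child estimates. We make no claim about full-depth trajectories or other backup rules.
- **The largest gain.** Theorem 1 gives an exponential gain from merging. We do not determine the largest possible gain.

## 6 Related Work

**MCTS with polynomial bonuses.** Shah, Xie and Xu [9] proved polynomial concentration for tree search with polynomial bonuses. Dam, Maillard and Kaufmann [6] treated power means in stochastic MDPs, and Tran et al. [5] treated graphs. These results bound each planner separately, with instance-dependent constants.

**Lower bounds.** The closest lower bounds use the $D$-chain of Coquelin and Munos [7]. Orseau and Munos [8] corrected its analysis and obtained $2^{2^{D-O(\log D)}}$ for polynomial UCT and AlphaZero. Our exit values $v_j$ form such a chain, and the repeated squaring argument is theirs. What is new is a chain that becomes deceptive or stays easy according to whether one state is merged, together with the matching comparison of budgets. Nguyen and Ramanujan [10] study a different failure of monotonicity, in which more search can worsen decisions in games.

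**Graph-based planning.** Childs, Brodeur and Kocsis [1] and Saffidine, Cazenave and Méhat [2] compare ways to share statistics, and the latter discuss update rules that mislead the search. Czech, Korus and Kersting [3] describe an information leak, in which an edge estimate lags behind a shared child. In our switch, the harm begins when the edge estimate becomes accurate. The positive results of [4] concern optimistic value bounds. To our knowledge, no earlier work proves a superpolynomial slowdown from exact merging for a convergent UCB-style planner.

**Running averages.** Slow propagation under step size $1/n$ is familiar from Q-learning [11, 12]. The proof of Lemma 2 is a version of the exponential-moment calculation for depths in a random recursive tree, whose $N$-th node has depth about $\ln N$ [13].

## 7 Conclusion

Merging equal states at equal depths preserves the targets and the asymptotic rate of Power-UCT, but it can change the required budget exponentially in either direction. For value estimation in deterministic MDPs with the zero evaluator, the worst-case loss takes a budget $N$ to $\exp(N^{\ln2+o(1)})$, and one transposition attains it. The exact price under stochastic transitions or informative evaluators remains open.

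---

# Appendix

## A Standing Conventions and Bounds at One Node

We continue the search indefinitely. *Time* at a node means its number of completed decisions.

Consider a node with at most $K$ actions, samples in $[0,1]$, and an exploration constant in $[C,\Lambda C]$, where $\Lambda\ge1$. Given $\Delta\in(0,1)$, put

$$
c=\frac1{(1+1/C)^2\sqrt{2K}},\qquad A=1+\frac{\Lambda^2C^2}{\Delta^2},\qquad R=\Big\lceil\frac{4(K+1)^2A^2}{c^2\Delta^3}\Big\rceil .
$$

Action $a$ *trails* at time $t\ge K$ if some action $b$ has $Q_b(T_b(t))\ge Q_a(T_a(t))+\Delta$.

**Lemma 3 (Counts and values).** The following hold for arbitrary sample sequences.

(a) $T_a(t)\ge c\sqrt t$ for every action $a$ and every $t\ge K$.

(b) Let $t_0\ge K$ be an integer. If $a$ trails at all times $s$ with $t_0\le s<t$, then $T_a(t)\le\max\{t_0,A\sqrt t\}$.

(c) If all samples of some action after its first $m\ge1$ are at least $v$, then $U(t)\ge v-3\Delta$ for all $t\ge Rm^2$.

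*Proof.* (a) For $K\le t<2K$, every action has been tried and $c\sqrt t\le1$. For $t\ge2K$, let $b$ be a most selected action, last selected at decision $s+1\le t$. Then $s\ge T_b(s)\ge t/(2K)\ge1$, so that decision used (1). Comparing the indices of $a$ and $b$ gives

$$
T_a(s)^{-1/2}\le C^{-1}s^{-1/4}+T_b(s)^{-1/2}\le(1+1/C)(2K/t)^{1/4}.
$$

Hence $T_a(t)\ge T_a(s)\ge c\sqrt t$.

(b) Let the last selection of $a$, if any, be decision $s+1\le t$. If $s<t_0$, then $T_a(t)\le t_0$. Otherwise $a$ trails at time $s$, so its bonus is at least $\Delta$. This gives

$$
T_a(t)=1+T_a(s)\le1+\Lambda^2C^2\Delta^{-2}\sqrt t\le A\sqrt t .
$$

(c) We may assume $v>3\Delta$. Put $t_0=\lceil(m/(c\Delta))^2\rceil\ge K$ and $M=\max\{t_0,A\sqrt t\}$. By (a), the given action has at least $m/\Delta$ samples at every time $s\ge t_0$. Its estimate is then at least $v-\Delta$.

Suppose $T_b(t)>M$. By the proof of (b), the last selection of $b$ was made at a time $s\ge t_0$ at which $b$ did not trail. Thus $Q_b(T_b(t)-1)\ge v-2\Delta$, and

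$$
T_b(t)\,Q_b(T_b(t))\ge T_b(t)(v-2\Delta)-M .
$$

This inequality is trivial when $T_b(t)\le M$. Summing over $b$ and using (2) gives $U(t)\ge v-2\Delta-(K+1)M/t$. The last fraction is at most $\Delta$ when $t\ge Rm^2$. ∎

By (a) and induction on depth, every reachable node and action is visited infinitely often. All the sequences $U_x(t)$ and $Q_a(m)$ are therefore defined.

## B Detailed Proofs

### B.1 Proof of Lemma 1

Take $\Lambda=1$ and $\Delta=\varepsilon/(6d)$, and put $m_j=R^{2^j-1}$. We show by induction on $j$ that every node satisfies

$$
U_x(t)\ge W_j(x)-3j\Delta\qquad(t\ge m_j).
$$

This is trivial for $j=0$ and at leaves. At any other node, choose an action $a$ attaining $W_{j+1}(x)$. For $i>m_j$, its $i$-th sample uses $U_{y_a}(t)$ with $t\ge i-1\ge m_j$. That sample is at least $W_{j+1}(x)-3j\Delta$. Lemma 3(c) completes the induction, because $Rm_j^2=m_{j+1}$.

Finally, $A\le(1+C^2)\Delta^{-2}$, so $R\le(Bd/\varepsilon)^7$ for a suitable $B(C,K)$. Take $j=d$. ∎

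### B.2 Proof of Lemma 2

Fix $\xi>0$. We claim that $x$ and all its descendants satisfy

$$
U(t)\le W_j+(1+\xi)^{-j}\,t^\xi\qquad(j\ge0,\ t\ge0).
$$

This is immediate at leaves and for $t=0$. For $j=0$ it follows from $U\le1$.

For the inductive step, use (3) and $\sum_{i=0}^{m-1}i^\xi\le m^{1+\xi}/(1+\xi)$ to obtain

$$
Q_a(m)\le r_a+\gamma W_j(y_a)+(1+\xi)^{-j-1}m^\xi .
$$

Since $T_a(t)\le t$, the upper bound in (2) proves the claim for $j+1$.

Now take $j=d$ and $t\le N$. As $\ln(1+\xi)\ge\xi-\xi^2/2$, the excess over $W_d(x)$ is at most $\exp(-\xi(d-\ln N)+d\xi^2/2)$. Choose $\xi=(d-\ln N)/d$. ∎

### B.3 Proof of Theorem 1

We work with any parameters satisfying (4) and specialize them at the end.

**Rescaling.** Divide all values at depth $h$ by $\gamma^{H-h}$. The search becomes the same algorithm with discount $1$, rewards equal to the weights, and exploration constants in $[C,\Lambda C]$, where $\Lambda=\gamma^{-H}$. All values in Lemmas 4–9 are in these units.

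Use the constants of Appendix A with $K=2$, and set

$$
\Delta=\frac{\mu}{10D},\qquad\eta=D^{-1/2},\qquad m_*=R/\Delta,\qquad t_*=\lceil(m_*/c)^2\rceil .
$$

Then $A=O(\Lambda^2D^2)$ and $t_*=O(\Lambda^8D^{16})$, with constants depending only on $C$. By (4), for all $D\ge D_0(C)$ we have $\eta\le1/2$ and

$$
\begin{gathered}
\max\{t_*,\ 2A/\Delta,\ 2/c^2\}\le e^\ell,\qquad 4A^2\le e^{\ell/2},\qquad10\sqrt D\le\ell,\\
e^{-\eta\ell/2}\le\Delta/2\le\eta^2,\qquad e^{-\ell^2/(4D)}\le\Delta .
\end{gathered}\tag{5}
$$

**Delays.** Write $\delta_x(t)=\widetilde V(x)-U_x(t)$. A node $x$ *has delay* $\tau$ if

$$
\delta_x(t)\le\Big(\frac{e^\tau}{t+1}\Big)^\eta\qquad\text{for all }t\ge0 .
$$

It then has every larger delay as well. An action *leads from* an integer time $t_0\ge2$ if the other action at its node, when there is one, trails at all times $t\ge t_0$.

**Lemma 4 (Propagation).** Let $a$ be a private edge from $x$ to a node $y$ of delay $\tau$.

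(a) $Q_a(m)\ge\widetilde Q_a-\Delta$ for all $m\ge e^{\tau+\ell}$.

(b) If $a$ is optimal at $x$ and leads from a time $t_0\le e^{\tau-\ell}$, then $x$ has delay $\tau+1+3\eta$.

*Proof.* Summing the delay bound gives

$$
\sum_{i=0}^{m-1}\delta_y(i)\le\frac{e^{\eta\tau}m^{1-\eta}}{1-\eta}. \tag{6}
$$

For $m\ge e^{\tau+\ell}$, equations (3) and (5) now yield $\widetilde Q_a-Q_a(m)\le2e^{-\eta\ell}\le\Delta$. This proves (a).

For (b), keep only the term of $a$ in the lower bound (2). Since $\widetilde Q_a=\widetilde V(x)\le1$,

$$
(t+1)\,\delta_x(t)\le\big(t+1-T_a(t)\big)+\sum_{i=0}^{T_a(t)-1}\delta_y(i). \tag{7}
$$

Put $\phi=(t+1-T_a(t))/(t+1)\in[0,1]$. Lemma 3(b) gives

$$
\phi\le\max\Big\{\frac{2t_0}{t+1},\frac{2A}{\sqrt{t+1}}\Big\},
\qquad\text{so}\qquad \phi^2\le\frac{4A^2t_0}{t+1}.
$$

By (5),

$$
\phi\le\phi^{2\eta}\le e^{-\eta\ell/2}\Big(\frac{e^\tau}{t+1}\Big)^\eta\le\eta^2\Big(\frac{e^\tau}{t+1}\Big)^\eta .
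$$

Substitute this and (6) into (7). The claim follows from $(1-\eta)^{-1}+\eta^2\le1+\eta+3\eta^2\le e^{\eta(1+3\eta)}$. ∎

**Lemma 5 (Timer).** Let $2\ell\le L\le2D$ and $\Delta\le q\le1$. Under either planner, the entrance of $\operatorname{Timer}(L,q)$ has delay $L+3\ell$. A private edge $a$ of weight $w$ into this timer satisfies

$$
Q_a(m)\le w+\Delta\quad(m\le e^{L-\ell}),\qquad Q_a(m)\ge w+q-\Delta\quad(m\ge e^{L+4\ell}).
$$

*Proof.* All edges inside the timer are private, and each edge on its optimal path leads from time $2$. A terminal node has delay $2\ell$. Applying Lemma 4(b) $L+1$ times gives the entrance a delay of

$$
2\ell+(L+1)(1+3\eta)\le L+3\ell .
$$

Lemma 4(a) then gives the lower bound on $Q_a$.

At the entrance, $W_L=0$. Lemma 2, whose proof allows discount $1$ and does not use the selection rule, gives $U(t)\le e^{-\ell^2/(2L)}\le\Delta$ for $t\le e^{L-\ell}$. The upper bound on $Q_a$ follows from (3). ∎

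**Lemma 6 (Race between two actions).** Consider a node with actions $f$ and $g$, and a real number $\theta$.

(a) Suppose $\alpha\ge\ell$, $\alpha+\ell\le2\beta$, and

$$
\begin{aligned}
Q_f(m)&\ge\theta+\Delta&&(m\ge m_*),\\
Q_g(m)&\le\theta&&(m\le e^\beta),\\
Q_f(m)&\ge\widetilde Q_g+\Delta&&(m\ge e^\alpha).
\end{aligned}
$$

Then $f$ leads from $t_*$.

(b) Suppose $\beta\ge0$, $\alpha\ge2\beta+\ell$, and

$$
Q_f(m)\le\theta\quad(m\le e^\alpha),\qquad Q_g(m)\ge\theta+\Delta\quad(m\ge e^\beta).
$$

Then $U(t)\le\widetilde Q_g$ for $t\le e^{2\alpha-\ell}$. Moreover, $f$ trails whenever $e^{2\beta+\ell}\le t\le e^{2\alpha-\ell}$.

*Proof.* (a) We use strong induction on $t\ge t_*$. If $g$ trails at all times in $[t_*,t)$, Lemma 3(b) gives $T_g(t)\le\max\{t_*,A\sqrt t\}$.

If $t\le2e^\alpha$, then (5) gives $T_g(t)\le e^{(\alpha+\ell)/2}\le e^\beta$. Lemma 3(a) gives $T_f(t)\ge m_*$. By the first two hypotheses, $g$ trails at time $t$.

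If $t>2e^\alpha$, then (5) gives $T_g(t)\le t/2$, so $T_f(t)\ge e^\alpha$. By the third hypothesis, $g$ again trails.

(b) Put $t_0=\lceil e^{2\beta}/c^2\rceil\le e^{2\beta+\ell}\le e^\alpha$. By Lemma 3(a), the estimate of $g$ is at least $\theta+\Delta$ from time $t_0$ on.

We show by strong induction that $T_f(t)\le e^\alpha$ for $t\le e^{2\alpha-\ell}$. If this holds at all earlier times, then $f$ trails throughout $[t_0,t)$. Lemma 3(b) and (5) give $T_f(t)\le\max\{t_0,A\sqrt t\}\le e^\alpha$.

The estimate of $f$ is therefore at most $\theta<\widetilde Q_g$ throughout this range. This proves the claim about trailing, and (2) gives the bound on $U$. ∎

**Lemma 7 (Switch).** Consider a switch of value $v\in\{7\mu,1\}$.

(a) Under the tree planner, $u$ has delay $73\ell$. Each edge on its optimal path leads from a time at most $e^{71\ell}$.

(b) Under the graph planner, $U_u(t)\le5\mu$ for all $t\le e^{113\ell}$.

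*Proof.* At $y$, let $f$ be the edge into the long timer and $g$ the edge into $z$. Under both planners, $Q_f\ge\mu$ and $\widetilde Q_g=2\mu$. Lemma 5 gives

$$
Q_f(m)\le\mu+\Delta\quad(m\le e^{29\ell}),\qquad Q_f(m)\ge v-\Delta\quad(m\ge e^{34\ell}). \tag{8}
$$

The estimate of the edge $u\to y'$ always lies in $[3\mu,5\mu]$.

(a) Here $g$ is private, so $Q_g(m)\le\Delta$ for $m\le e^{19\ell}$. Apply Lemma 6(a) with $\theta=\Delta$, $\alpha=34\ell$ and $\beta=19\ell$. It shows that $f$ leads from $t_*$. The entrance of the long timer has delay $33\ell$, so $y$ has delay $34\ell$ by Lemma 4(b).

By Lemma 4(a), the edge $u\to y$ has estimate at least $v-\Delta\ge5\mu+\Delta$ once its count reaches $e^{35\ell}$. By Lemma 3(a), it leads from time $\lceil e^{70\ell}/c^2\rceil\le e^{71\ell}$. Since $y$ also has delay $72\ell$, Lemma 4(b) gives $u$ delay $73\ell$.

(b) Put $t_1=\lceil3e^{24\ell}\rceil$, and consider the first $t_1$ decisions of $u$. During them, $f$ is selected at most $t_1\le e^{29\ell}$ times. By (8) and (2), every value returned by $y$ is at most $2\mu$. Hence $u\to y$ trails at all times from $2$ to $t_1$. By Lemma 3(b), it is selected at most $A\sqrt{t_1}\le t_1/2$ times in this period.

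It follows that $y'$ receives at least $t_1/2$ visits, and $z$ receives at least $t_1/2-1\ge e^{24\ell}$. By Lemma 5, $z$ has delay $23\ell$. Every later visit to $z$, from either parent, therefore returns at least $2\mu-e^{-\eta\ell}\ge2\mu-\Delta$.

Thus at most $A\sqrt{t_1}\le2Ae^{12\ell}$ samples of $g$ are smaller than $2\mu-\Delta$. By (5),

$$
Q_g(m)\ge2\mu-2\Delta\qquad(m\ge e^{13\ell}).
$$

Apply Lemma 6(b) at $y$ with $\theta=\mu+\Delta$, $\alpha=29\ell$ and $\beta=13\ell$. It gives $U_y(t)\le2\mu$ for $t\le e^{57\ell}$.

The edge $u\to y$ is private, so its estimate is at most $2\mu$ for counts up to $e^{57\ell}$. Apply Lemma 6(b) at $u$, with this edge in the role of $f$, and with $\theta=2\mu$, $\alpha=57\ell$ and $\beta=0$. It gives $U_u(t)\le5\mu$ for $t\le e^{113\ell}$. ∎

**Lemma 8 (Inverter).** Under the graph planner, $u'$ has delay $154\ell$, and each edge on its optimal path leads from $t_*$. Under the tree planner, $U_{u'}(t)\le7\mu$ for all $t\le e^{297\ell}$.

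*Proof.* Let $f$ enter the timer and $g$ enter the switch. Both edges are private, $Q_f\ge6\mu$, and $\widetilde Q_g=7\mu$. Lemma 5 gives

$$
Q_f(m)\le6\mu+\Delta\quad(m\le e^{149\ell}),\qquad Q_f(m)\ge1-\Delta\quad(m\ge e^{154\ell}).
$$

For the graph planner, Lemma 7(b) gives $Q_g(m)\le5\mu$ for $m\le e^{113\ell}$. Apply Lemma 6(a) with $\theta=5\mu$, $\alpha=154\ell$ and $\beta=113\ell$. Then $f$ leads from $t_*$. The timer's entrance has delay $153\ell$, so Lemma 4(b) gives the claimed delay.

For the tree planner, Lemmas 7(a) and 4(a) give $Q_g(m)\ge7\mu-\Delta$ for $m\ge e^{74\ell}$. Apply Lemma 6(b) with $\theta=6\mu+\Delta$, $\alpha=149\ell$ and $\beta=74\ell$. ∎

**Lemma 9 (Chain).** The following hold on both $\mathcal M^-$ and $\mathcal M^+$.

(a) Under the fast planner, every forward action leads from $t_*$, and the root has delay $H-\ell$.

(b) Under the slow planner, $U_{x_D}(n)\le8\mu$ for $n\le\exp(2^D)$. The root's forward action trails whenever $e^{2H}\le n\le\exp(2^D)$.

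*Proof.* Recall that $k=40$ in $\mathcal M^-$ and $k=80$ in $\mathcal M^+$. By Lemmas 7 and 8, the node $x_0$ has delay $(2k-5)\ell$ under the fast planner. Under the slow planner, $U_{x_0}(t)\le7\mu=v_0$ for $t\le e^{(2k+10)\ell}$.

At $x_j$, let $f$ be the forward action and $g$ the exit. Both are private, $\widetilde Q_f=1$, and $\widetilde Q_g=v_j\le8\mu$. Lemma 5 gives

$$
Q_g(m)\le w_j+\Delta\quad(m\le e^{(k-1)\ell+j}),\qquad Q_g(m)\ge v_j-\Delta\quad(m\ge e^{(k+4)\ell+j}). \tag{9}
$$

Note also that $w_{j-1}-w_j=v_j-v_{j-1}=10\Delta$.

(a) We prove by induction that $x_j$ has delay

$$
\tau_j=(2k-5)\ell+j(1+3\eta)\le(2k-4)\ell+j .
$$

The node $x_{j-1}$ has an action of weight at least $w_{j-1}$, including when $j=1$. By Lemma 3(c), $U_{x_{j-1}}(t)\ge w_{j-1}-3\Delta$ for $t\ge R$. Hence, by (3),

$$
Q_f(m)\ge w_{j-1}-4\Delta=w_j+6\Delta\qquad(m\ge m_*).
$$

The induction hypothesis and Lemma 4(a) give $Q_f(m)\ge1-\Delta\ge v_j+\Delta$ for $m\ge e^{\tau_{j-1}+\ell}$.

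These bounds and (9) verify the hypotheses of Lemma 6(a) with

$$
\theta=w_j+\Delta,\qquad\alpha=\tau_{j-1}+\ell,\qquad\beta=(k-1)\ell+j,
$$

because $\alpha+\ell\le(2k-2)\ell+j\le2\beta$. So $f$ leads from $t_*$, and Lemma 4(b) gives $x_j$ delay $\tau_j$. Finally, $\tau_D\le D+156\ell\le H-\ell$.

(b) Put $\alpha_j=\ell+2^j(2k+9)\ell$. We prove by induction that

$$
U_{x_j}(t)\le v_j\qquad(t\le e^{\alpha_j}).
$$

The case $j=0$ was noted above. At $x_j$, the induction hypothesis and (3) give $Q_f(m)\le v_{j-1}$ for $m\le e^{\alpha_{j-1}}$. Together with (9), this verifies the hypotheses of Lemma 6(b) with

$$
\theta=v_{j-1},\qquad\alpha=\alpha_{j-1},\qquad\beta=(k+4)\ell+j,
$$

because $2\beta+\ell=(2k+9)\ell+2j\le\alpha_{j-1}$. Since $2\alpha_{j-1}-\ell=\alpha_j$, the induction is complete.

At the root, $v_D=8\mu$, $\alpha_D\ge2^D$ and $2\beta+\ell\le2H$. Both claims follow from this last application of Lemma 6(b). ∎

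**Completion of the proof.** For the parameters of Theorem 1, $\gamma^H\ge0.99$. Thus (4) holds for large $D$, and $t_*=O(H^{16})$. Root values in the original units are $\gamma^H$ times the rescaled values.

By Lemma 9(b), the slow planner's error and regret are at least $(1-8\mu)\gamma^H>0.9$ in their stated ranges. This proves (ii).

By Lemma 9(a), the fast planner recommends the optimal action for all $n\ge t_*$. For $n\ge e^H$, its error is at most $e^{-\eta\ell}\le1/D$.

It remains to prove the square-root bound. Under the fast planner, every edge $a:x\to y$ on the optimal path is private and leads from a time at most $e^{71\ell}$. By Lemma 3(b),

$$
t+1-T_a(t)\le1+\max\{e^{71\ell},A\sqrt t\}\le e^{72\ell}\sqrt{t+1}.
$$

If $\delta_y(t)\le E(t+1)^{-1/2}$ for all $t$, then (7) gives

$$
\delta_x(t)\le(2E+e^{72\ell})(t+1)^{-1/2}.
$$

Start with $E=0$ at the terminal node and iterate along at most $H$ edges. We obtain $\operatorname{err}(n)\le2^He^{72\ell}n^{-1/2}$. Since $\ell=o(H)$, this proves (i). ∎

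### B.4 Proof of Corollary 1

Take $D=200\ell$, so that $H=2D=400\ell$. For $\gamma\ge0.9999$ we have $400\ln(1/\gamma)<1/10$. Hence (4) holds for all large $\ell$.

Put $\varepsilon=\gamma^H/2$, so that $e^H=(2\varepsilon)^{-\kappa}$. By Lemma 9(a), the fast planner has error at most $\gamma^He^{-\eta\ell}\le\varepsilon$ for all $n\ge e^H$. By Lemma 9(b), the slow planner has error at least $0.92\gamma^H>\varepsilon$ for all $n\le\exp(2^{H/2})$. Finally, $2^{H/2}\ge e^{H/3}=(2\varepsilon)^{-\kappa/3}$. The instances $\mathcal M^-$ and $\mathcal M^+$ give the two directions. ∎

### B.5 Proof of Theorem 2

Put $s=d-\ln N\ge\sqrt{2\lambda\ln N}+2\lambda$. Then $s(s-2\lambda)\ge2\lambda\ln N$, which is equivalent to $s^2\ge2\lambda d$. By Lemma 2, the tree's root estimate after $N$ simulations is at most

$$
W_d(s_0)+e^{-\lambda}=W_d(s_0)+\varepsilon/2 .
$$

By Lemma 1, the graph's root estimate is at least $W_d(s_0)-\varepsilon/2$ for all $n\ge(Bd/\varepsilon)^{7\cdot2^d}$. Subtracting both estimates from $\widetilde V(s_0)$ proves the comparison.

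For the last statement, apply Lemma 1 with $d=H$, and recall that regret is at most error. ∎

### B.6 Proof of Corollary 2

**Upper bound.** If $n_{\rm tree}(\varepsilon)\le N$, then $\operatorname{err}_{\rm tree}(N)\le\varepsilon$. Theorem 2 gives

$$
n_{\rm graph}(2\varepsilon)\le\big\lceil(Bd/\varepsilon)^{7\cdot2^d}\big\rceil,\qquad d=\ln N+O(\sqrt{\ln N}).
$$

Hence $\ln\ln\Phi_\varepsilon(N)\le\ln2\cdot\ln N+O(\sqrt{\ln N})$.

**Lower bound.** For large $N$, use the instance $\mathcal M^-$ of Theorem 1 with

$$
D=\lfloor\ln N\rfloor-200\big\lceil\sqrt{\ln N}\,(\ln\ln N)^2\big\rceil .
$$

Then $H\le\ln N$ and $1/D\le\varepsilon$, so $n_{\rm tree}(\varepsilon)\le N$. Since $2\varepsilon<0.9$, Theorem 1(ii) gives $n_{\rm graph}(2\varepsilon)\ge\exp(2^D)$. Thus $\ln\ln\Phi_\varepsilon(N)\ge D\ln2$, and the instance has exactly one transposition. ∎
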